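# The Approximation Threshold of Large Sparse Mean-Variance-CVaR Portfolios with Short-selling and Nonconvex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how well sparse mean-variance-CVaR portfolios can be optimized in polynomial time in large markets. The $n$ assets belong to a fixed number of types, whose trading costs are piecewise affine and lower semicontinuous but need not be convex. Returns are bounded and arbitrarily dependent, the optimal value is bounded, and weights are $O(1/n)$. Costs and errors are measured on the sampling scale $n^{-1/2}$.

We give a randomized relaxation and rounding algorithm that meets all constraints exactly. Every gap that it leaves on a large market yields, up to an arbitrarily small error, an NP-hardness result with the same gap for markets with the same costs and nearly the same cross-sectional dispersion. Consequently, on every class closed under passing to such markets, the best additive error attainable in polynomial time equals the asymptotic gap of the convex relaxation, unless NP $\subseteq$ BPP.

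We also treat a fixed proportional cost with bounded leverage, bounded return dispersion, and nonzero position limits bounded away from zero. When CVaR has positive weight, the best error with $k$ holdings has order $k^{-1/3}$, and we find its exact constant.

## 1 Introduction

An investor who controls both volatility and tail losses faces a convex problem only while trading frictions are convex. A limit on the number of holdings, a fixed fee, or a volume discount makes the problem combinatorial. Exact methods exist [6, 16], but they have no polynomial bound on their running time. Faster methods are judged by their observed distance from the optimum. This paper asks how small that distance can be guaranteed to be.

We study the problem

$$
\min_{x\in\mathbb R^n}\ f(x):=\rho(\xi_J^Tx)+\sum_{i=1}^n g_i(x_i)
\quad\text{subject to}\quad \mathbf e^Tx=b,\quad L\le x\le U,\quad \|x\|_0\le k. \tag{P}
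$$

Here $\xi_1,\dots,\xi_m$ are loss scenarios, $J$ is uniform on $[m]$, and $L\le0\le U$. The risk functional is

$$
\rho(X)=\lambda_1\operatorname{Var}X+\lambda_2\,\mathbb EX+\lambda_3\operatorname{CVaR}_\beta X,
\qquad
\operatorname{CVaR}_\beta X=\min_\gamma\Big\{\gamma+\frac{\mathbb E(X-\gamma)^+}{1-\beta}\Big\},
$$

with $\lambda\in[0,1]^3$, $\lambda_1+\lambda_3>0$ and $\beta\in(0,1)$; see [25]. If $b=1$ and $g_i(y)$ is $\delta|y-\phi_i|$ plus a linear term, we obtain the model of Mousavi, Salahi and Boukouvalas [20], with the covariance matrix taken from the scenarios. Their short-selling rules amount to setting $L_i$ or $U_i$ to zero.

The penalty decomposition algorithm of [20] seeks a Lu–Zhang minimizer [19], and its reported gaps are small. However, every feasible choice of $k$ assets supports such a minimizer, so this notion gives no bound on the gap.

Global bounds for related problems come from the Shapley–Folkman theorem [3] and from random sampling, following Cassels [9] and Maurey [21]. The closest is that of Bonnans et al. [7], who bound the relaxation gap of a smooth aggregate objective by the variance of independent rounding. It does not cover CVaR or exact coupling constraints. Lower bounds are known for penalized and sparse regression [10, 13, 18], but they do not identify the best additive error.

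Our main result is that a single algorithm is optimal for every cost schedule and every pattern of dispersion in the regime of Section 2.1. Suppose that on some large market the relaxation has value $c$ and the algorithm has expected value $s$. Then reaching a value below $s-\varepsilon$ is NP-hard on markets with the same costs and nearly the same dispersion, even when a portfolio of value $c$ exists (Theorems 3.1 and 3.2). Thus the relaxation gap is the approximation threshold (Theorem 3.3), which is a computational converse to the sampling bounds above. The same tools give an explicit threshold for fixed proportional costs (Theorem 4.1).

The form of the main result follows Raghavendra's theorem for constraint satisfaction [22] and Vondrák's symmetry gap [26]. Our reduction needs only the standard hardness of Label Cover. Grouping variables by their relaxed values is taken from [23]. The rounding walk is a variant of the cube method [11] and of Bansal's rounding [4]. Encoding a two-prover game by a polytope or a subspace goes back to [5] and, for example, [8].

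Section 2 presents the algorithm and its subproblems. Section 3 proves the guarantee and its optimality, and Section 4 gives explicit values. Proofs of the lemmas are in the appendix.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\mathbf e$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and OPT for the optimal value of (P). All input data are rational. The variable $Z$ is standard normal, $\mathbf r$ is a vector of independent uniform signs, and both are independent of everything else. Put $c_\beta=\operatorname{CVaR}_\beta Z$.

For $\ell\in\mathbb R^m$ and $V\in\mathbb R^m_+$, let $F_\ell(V)=\rho(\ell_J+Z\sqrt{V_J})$. This function is continuous, and it is nondecreasing in $V$ by Jensen's inequality. We use three standard facts:

$$F_\ell(V+a\mathbf e)\le F_\ell(V)+\lambda_1a+\lambda_3c_\beta\sqrt a\qquad(a\ge0),\tag{1}$$

$$\operatorname{CVaR}_\beta X\ge\mathbb EX+\tfrac\beta2\,\mathbb E|X-\mathbb EX|,\tag{2}$$

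$$\mathcal W_1(\mathbf r^Tu,\ \|u\|Z)\le\|u\|_\infty.\tag{3}$$

The first follows from subadditivity. The second follows from the dual formula for CVaR, using the density $1+\beta(1_A-\mathbb P(A))$ with $A=\{X>\mathbb EX\}$. The third is the mean central limit theorem [14]. Here $\mathcal W_1$ is the Wasserstein distance, for which CVaR is $(1-\beta)^{-1}$-Lipschitz.

## 2 A Relaxation and Rounding Algorithm

### 2.1 Methodology

Fix $\beta$, a bound $B>0$, and $p$ asset types. Type $t$ has a rational interval $[L^t,U^t]\ni0$ and a lower semicontinuous cost $g^t$ on it with finitely many rational affine pieces. This includes proportional costs, borrowing charges, fixed fees and tiered commissions. Let $W=\max_t(U^t-L^t)$.

We measure holdings in units of the average position. Thus $b=n$, and an asset of type $t$ has bounds $L^t,U^t$ and cost $g_i=g^t/n$. An instance $I$ specifies $n$, the types of the assets, $k$, $\lambda$ and the scenarios.

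A *plan* is a family $Y=(Y_1,\dots,Y_n)$ of probability laws on the intervals $[L_i,U_i]$ such that

$$\sum_i\mathbb EY_i=b\qquad\text{and}\qquad\sum_i\mathbb P(Y_i\ne0)\le k.$$

Its cost is $C(Y)=\sum_i\mathbb Eg_i(Y_i)$. Every feasible portfolio is a plan, so

$$R(I):=\min_{Y\text{ a plan}}\ \rho(\xi_J^T\,\mathbb EY)+C(Y)\ \le\ \mathrm{OPT}(I).\tag{4}$$

For convex costs, (4) is the perspective relaxation.

Let $\zeta_{ji}$ be $\xi_{ji}$ minus the average of $\xi_j$ over the type of asset $i$. The *dispersion* of type $t$ in scenario $j$ is

$$D_{jt}=\sum_{i\text{ of type }t}\zeta_{ji}^2 .$$

**Definition 2.1.** An instance is *admissible* if it is feasible, $R(I)\le B\sqrt n$, and for all $i,j$,

$$|\zeta_{ji}|<B/\sqrt n\qquad\text{and}\qquad|\xi_{ji}-\zeta_{ji}|\le B/\sqrt n .$$

In the usual units, the weights are $x/n$, the returns are $-\sqrt n\,\xi_j$, and the objective is $f/\sqrt n$ with variance weight $\lambda_1\sqrt n$. Admissibility then says that the returns are bounded and the relaxed optimal value is bounded above. Costs have order $n^{-1/2}$, as does the sampling error of a diversified portfolio. Nothing is assumed about dependence between assets or about $m$.

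The first algorithm turns almost all laws of a plan into point masses. It preserves $d$ prescribed *statistics* of the form $\sum_i\mathbb E\psi_i(Y_i)$.

> **Algorithm 1 (Balanced rounding).** Input: finitely supported laws $Y_i$, $d$ statistics, and a power of two $K\ge2d$.
>
> 1. If fewer than $K$ laws are nondegenerate, stop. Otherwise select a set $\mathcal K$ of $K$ nondegenerate laws and two support points $a_i<b_i$ of each.
> 2. The *move* $u\in\mathbb R^{\mathcal K}$ transfers probability $u_i/(b_i-a_i)$ from $a_i$ to $b_i$. Let $P$ be the orthogonal projector onto the moves that preserve the statistics, with columns $P_l$.
> 3. Find the largest $\omega$ for which all $2K$ moves $\pm\omega P_l$ keep the probabilities nonnegative.
> 4. Make one of these moves uniformly at random and return to step 1.

Rounding an optimal plan directly may add too much risk. The main algorithm therefore keeps its mean but may pay higher trading costs to reduce its variance. For each type, fix a rational *grid* of mesh at most $h$ containing zero, the endpoints and all breakpoints.

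> **Algorithm 2 (Relaxation and rounding for (P)).** Parameters: $h,\theta>0$ and $K$.
>
> 1. Find an optimal plan $X$ of (4) on the grids. Set $x=\mathbb EX$.
> 2. Put two assets in the same *cell* if they have the same type and the same value of $\lfloor x_i/\theta\rfloor$.
> 3. For every choice of caps $v_a\in\{0,\theta,\dots,\theta\lceil W^2/\theta\rceil\}$, one for each cell $a$:
>    - Minimize $C(Y)$ over plans on the grids with $\mathbb EY=x$ and $\operatorname{Var}Y_i\le v_a$ for $i\in a$. Skip this choice if there is no such plan.
>    - Run Algorithm 1, preserving $\sum_i\mathbb P(Y_i\ne0)$ and the sum of the means over each type.
>    - Complete the result to a feasible portfolio by Lemma 2.3.
> 4. Return the best portfolio $\hat x$ found.

To describe its value, put $\ell_j=\xi_j^Tx$. For a cell $a$, let $\pi_a=|a|/n$, let $\bar x_a$ be the average of $x$ over $a$, and let $D_{ja}=\sum_{i\in a}\zeta_{ji}^2$. Write $g^a$ for the cost of its type.

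A *cell plan* $\nu$ assigns to each cell a law $\nu_a$ on the interval of its type, with mean $\bar x_a$, subject to

$$\sum_a\pi_a\,\nu_a(\{y\ne0\})\le k/n.\tag{5}$$

Define

$$
\mathcal S(\nu)=\sum_a\pi_a\int g^a\,d\nu_a+F_\ell\Big(\big(\textstyle\sum_aD_{ja}\operatorname{Var}\nu_a\big)_{j\in[m]}\Big),
\qquad
S(I)=\min_{\nu\text{ a cell plan}}\mathcal S(\nu).\tag{6}
$$

Averaging the laws $X_i$ over each cell gives a cell plan $\nu^*$. The families of laws satisfying (5) form a weakly compact set, on which the means are continuous and $\mathcal S$ is lower semicontinuous. Hence the minimum exists. It depends on the plan and cells found in steps 1 and 2, and the algorithm does not need to compute it.

### 2.2 Subproblems of Algorithm 2

#### 2.2.1 The relaxation

**Lemma 2.1.** Every law on $[L^t,U^t]$ can be replaced by a law on the grid with the same mean, no larger expected cost, no larger probability of being nonzero, and variance larger by at most $h^2$.

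Thus (4) is a convex quadratic program in the grid probabilities and the usual auxiliary variables for CVaR. A rational optimal solution can be found in polynomial time [17].

#### 2.2.2 The variance subproblem

Since the means are fixed, the minimization in step 3 is a linear program. The following lemma compares it with (6).

**Lemma 2.2.** There is a constant $C_h$, depending only on the costs and grids, with the following property. For every cell plan $\nu$ there is a plan $Y$ on the grids with $\mathbb EY=x$,

$$C(Y)\le\sum_a\pi_a\int g^a\,d\nu_a+C_h\theta,\qquad \operatorname{Var}Y_i\le\operatorname{Var}\nu_a+h^2+C_h\theta\quad(i\in a).$$

#### 2.2.3 The completion

**Lemma 2.3.** From a finitely supported plan one can compute in polynomial time a feasible portfolio that agrees with all its point masses.

## 3 Optimality Analysis

We first show that Algorithm 1 adds essentially no more risk than Gaussian noise. We then prove that Algorithm 2 attains $S(I)$ and that improving on this value is NP-hard.

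### 3.1 Analysis of Algorithm 1

**Lemma 3.1.** Algorithm 1 runs in expected polynomial time. It enlarges no support, preserves the statistics, and preserves each probability in expectation.

Suppose that the input supports have diameter at most $\tau$. Put $v=\sum_i\operatorname{Var}Y_i$, and let $\Delta$ be the total change in the vector of means. For any $\ell\in\mathbb R^m$ and any vectors $\zeta_j$ with $\|\zeta_j\|_\infty\le\sigma$,

$$
\mathbb E\,\rho(\ell_J+\zeta_J^T\Delta)\le F_\ell(V)+\frac{3\sigma(K\tau^2v)^{1/4}}{1-\beta},
\qquad
V_j=\sum_i\zeta_{ji}^2\operatorname{Var}Y_i+\frac{2d\sigma^2v}{K}.
$$

On the left, $\rho$ is taken over $J$ and the expectation is over the algorithm.

### 3.2 Analysis of Algorithm 2

**Theorem 3.1.** For every $\varepsilon>0$ there are $h,\theta,K$ and $n_0(\varepsilon)$, depending only on $\varepsilon$ and the fixed data, such that Algorithm 2 runs in expected polynomial time and returns a feasible portfolio with

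$$\mathbb Ef(\hat x)\le S(I)+\varepsilon$$

on every admissible instance with $n\ge n_0(\varepsilon)$.

*Proof.* There are at most $p(W/\theta+2)$ cells, so step 3 has a bounded number of iterations. This gives the running time, and Lemma 2.3 gives feasibility.

Let $\nu$ attain (6) and apply Lemma 2.2. Consider the iteration with the smallest caps that admit the resulting plan. The plan $Y$ computed in this iteration obeys the cost bound of that lemma, and

$$\operatorname{Var}Y_i\le\operatorname{Var}\nu_a+h^2+(C_h+1)\theta\qquad(i\in a).$$

Let $Y'$ be the output of Algorithm 1, with mean $x+\Delta$. Then $\mathbb EC(Y')=C(Y)$. Since $\Delta$ sums to zero on each type, $\xi_j^T\Delta=\zeta_j^T\Delta$.

Apply Lemma 3.1 with $\sigma=B/\sqrt n$, $\tau=W$, $v\le nW^2$ and $d=p+1$. As $\sum_aD_{ja}\le B^2$,

$$V_j\le\sum_aD_{ja}\operatorname{Var}\nu_a+\kappa,\qquad \kappa=B^2\big(h^2+(C_h+1)\theta+2dW^2/K\big).$$

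By (1),

$$\mathbb E\big[\rho(\xi_J^T(x+\Delta))+C(Y')\big]\le S(I)+C_h\theta+\kappa+c_\beta\sqrt\kappa+O(n^{-1/4}).$$

The completion changes fewer than $K$ coordinates. It therefore changes the cost by $O(1/n)$, and each scenario loss by $O(n^{-1/2})$. The mean and CVaR also change by $O(n^{-1/2})$.

For the variance, admissibility gives $|\ell_j|\le2BW\sqrt n$ and $R(I)\le B\sqrt n$. Hence $\lambda_1\operatorname{Var}\ell_J=O(\sqrt n)$. The same argument and the last display give $\lambda_1\mathbb E\operatorname{Var}(\xi_J^T(x+\Delta))=O(\sqrt n)$, because $S(I)\le\mathcal S(\nu^*)\le R(I)+O(1)$. By Cauchy–Schwarz, the completion changes the variance term by $O(n^{-1/4})$ in expectation.

It remains to choose $h$, then $\theta$ and $K$, and finally $n_0$. ∎

**Definition 3.1.** An *$\eta$-twin* of $I$ is an admissible instance with the same $\lambda$ such that:

- for some integer $N$, it has $N$ times as many assets of each type and cardinality bound $Nk$;
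- its scenarios split into $m$ groups of equal size, and in each scenario of group $j$ the dispersion of every type $t$ is within $\eta$ of $D_{jt}$.

A twin retains the costs, proportions and dispersions of $I$. It need not retain the average losses of the types.

The next lemma constructs a group of assets that can be hedged perfectly if a formula is satisfiable, and otherwise is essentially as risky as a group of independent assets.

**Lemma 3.2.** Fix integers $q\ge2$ and $N_0$, and a rational $\eta\in(0,1)$. From a 3-CNF formula one can compute in polynomial time a multiple $N\ge N_0$ of $q$ and a list of vectors in $\mathbb Q^N$. A uniformly random member $\chi$ of this list has a symmetric law and satisfies the following.

(a) Always $1-\eta\le|\chi_l|\le1+\eta$ for all $l$, and $|\mathbf e^T\chi|\le\eta N$.

(b) For all $u$, we have $\mathbb E|\chi^Tu|\ge\eta|\mathbf e^Tu|/3$.

(c) If the formula is satisfiable, $[N]$ has a partition into $q$ equal classes such that $\chi^Tu=0$ whenever $u$ is constant on the classes and $\mathbf e^Tu=0$.

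(d) If it is unsatisfiable, let $u=y-c\mathbf e$ with $y\ge0$ and $c\in\mathbb R$, and put $M=\|y\|+\|u\|$. Then, for every $\gamma\in\mathbb R$,

$$\mathbb E(\chi^Tu)^2\ge\|u\|^2-\eta M^2,\qquad \mathbb E(\chi^Tu-\gamma)^+\ge\mathbb E(\mathbf r^Tu-\gamma)^+-\eta M.$$

**Theorem 3.2.** Fix an admissible instance $I$, the parameters of Algorithm 2, and $\eta>0$. There is a polynomial-time map from 3-CNF formulas to $\eta$-twins $I'$ of $I$ such that $R(I')\le R(I)$ and:

(i) if the formula is satisfiable, then $\mathrm{OPT}(I')\le R(I)$;

(ii) if it is unsatisfiable, then $\mathrm{OPT}(I')\ge S(I)-\eta$.

The twins can be required to exceed any fixed size.

*Proof.* Everything computed from $I$ is a constant. Let $q\ge2$ be a common denominator of the probabilities in $\nu^*$. Since $D_{ja}<\pi_aB^2$, we can choose rationals $0<s_{ja}<B$ with

$$\pi_as_{ja}^2\ge D_{ja},\qquad\sum_a(\pi_as_{ja}^2-D_{ja})\le\eta/2 .$$

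Apply Lemma 3.2 with this $q$, a small tolerance $\eta_1$, and a large $N_0$. Below, $O(\cdot)$ constants do not depend on $\eta_1$, $N_0$ or the formula. Terms $o(1)$ tend to zero as $N_0\to\infty$ with $\eta_1$ fixed.

*The market.* Replace each asset $i$ by a block of $N$ assets of its type, and put $n'=Nn$. Let $a(i)$ be the cell of $i$, and let $\bar x\in\mathbb R^{n'}$ equal $\bar x_{a(i)}$ on block $i$.

A new scenario consists of $j\in[m]$ and independent copies $\chi^1,\dots,\chi^n$ of $\chi$. There are polynomially many scenarios because $n$ is fixed. The loss vector is

$$
\xi'=z+\frac{\ell_j-z^T\bar x}{n'}\,\mathbf e,
\qquad
z=\frac1{\lfloor\sqrt{n'}\rfloor}\big(s_{j,a(i)}\chi^i\big)_{i\in[n]} .
$$

Every $x'$ with $\mathbf e^Tx'=n'$ has loss

$$\xi'^Tx'=\ell_j+z^T(x'-\bar x).\tag{7}$$

The plan that uses $\nu^*_{a(i)}$ throughout block $i$ has mean $\bar x$ and cost $C(X)$. Therefore $R(I')\le R(I)$, and $I'$ is feasible by Lemma 2.3.

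By (a), the entries of $\sqrt{n'}\,z$ in block $i$ have absolute value $s_{j,a(i)}+O(\eta_1)+o(1)$, and their average is $O(\eta_1)$. The common shift in $\sqrt{n'}\,\xi'$ is $O(\eta_1)+o(1)$. Hence $I'$ is admissible, and its dispersions are

$$\sum_{a\text{ of type }t}\pi_as_{ja}^2+O(\eta_1)+o(1).$$

It is thus an $\eta$-twin for suitable $\eta_1$ and $N_0$.

*(i)* In block $i$, assign values to the $q$ classes in (c) so that their empirical law is $\nu^*_{a(i)}$. This gives a feasible portfolio $x'$ of cost $C(X)$. Each block of $x'-\bar x$ is constant on the classes and sums to zero. By (7) the loss is exactly $\ell_J$, so $f(x')=R(I)$.

*(ii)* Let $x'$ be feasible. We may assume $f(x')\le S(I)$. Let $u^i$ be block $i$ of $x'-\bar x$, and let $\nu_a$ be the empirical law of $x'$ over the blocks of cell $a$. These laws satisfy (5), and the cost of $x'$ is $\sum_a\pi_a\int g^a\,d\nu_a$.

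We first control their means. The loss (7) has mean $\mathbb E\ell_J$, the costs are bounded, and $\lambda_1+\lambda_3>0$. The variance term or (2) therefore gives $\mathbb E|z^T(x'-\bar x)|=O(1)$. Given $j$, the blocks contribute independent symmetric terms, so each term has first absolute moment $O(1)$. Now (b) yields

$$|\mathbf e^Tu^i|/N=O\big(1/(\eta_1\sqrt N)\big).$$

Thus $\nu_a$ has mean $\bar x_a+o(1)$.

Next we bound the risk. Apply (d) to $u^i$, taking $y$ to be block $i$ of $x'$ minus its lower bound. Then $M\le2W\sqrt N$. Conditioning on $j$ and the other blocks, replace each $\chi^i$ in turn by independent signs. In total this raises the variance and each expectation $\mathbb E(\,\cdot-\gamma)^+$ by at most $O(\eta_1)$, and it preserves the mean. All coefficients of the signs are $O(N^{-1/2})$, so (3) gives

$$\rho(\xi'^Tx')\ge F_\ell(V')-O(\eta_1)-o(1),$$

where

$$V'_j=\sum_i\frac{s_{j,a(i)}^2\|u^i\|^2}{\lfloor\sqrt{n'}\rfloor^2}\ \ge\ \sum_a\pi_as_{ja}^2\operatorname{Var}\nu_a\ \ge\ \sum_aD_{ja}\operatorname{Var}\nu_a .$$

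Hence $f(x')\ge\mathcal S(\nu)-O(\eta_1)-o(1)$.

Any weak limit of families that satisfy (5) and whose means tend to $(\bar x_a)$ is a cell plan. Compactness and lower semicontinuity therefore give $\mathcal S(\nu)\ge S(I)-o(1)$, uniformly in $x'$ and the formula. Choose $\eta_1$ small and then $N_0$ large. ∎

Call a nonempty class $\mathcal C$ of admissible instances *closed* if every $I\in\mathcal C$ has an $\eta>0$ such that all $\eta$-twins of $I$ belong to $\mathcal C$. The class of all admissible instances is closed. It stays closed if we prescribe $\lambda$, $k/n$ or the type proportions, or impose finitely many strict inequalities on moments of the dispersions $D_{Jt}$. Define

$$\Gamma(\mathcal C)=\lim_{n_1\to\infty}\ \sup\{\mathrm{OPT}(I)-R(I): I\in\mathcal C,\ n\ge n_1\}.$$

This is finite by Theorem 3.1 and the bound $S(I)\le R(I)+O(1)$.

**Theorem 3.3.** Let $\mathcal C$ be a closed class of admissible instances.

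(i) For any $c<s$, at least one of the following holds.

- For every $\varepsilon>0$, Algorithm 2 has expected value at most $s+\varepsilon$ on all instances of $\mathcal C$ with $\mathrm{OPT}\le c$ and $n\ge n_0(\varepsilon)$.
- It is NP-hard to distinguish $\mathrm{OPT}\le c$ from $\mathrm{OPT}>s$ in $\mathcal C$.

(ii) On instances of $\mathcal C$ with $n\ge n_0(\varepsilon)$, Algorithm 2 satisfies $\mathbb Ef(\hat x)\le\mathrm{OPT}+\Gamma(\mathcal C)+\varepsilon$.

(iii) For $0<\varepsilon<\Gamma(\mathcal C)$, finding a feasible portfolio of value at most $\mathrm{OPT}+\Gamma(\mathcal C)-\varepsilon$ is NP-hard in $\mathcal C$, even above any fixed size.

*Proof.* (i) If the first alternative fails at $I$, then $R(I)\le c$, and $S(I)>s$ by Theorem 3.1. Apply Theorem 3.2 with $\eta$ small.

(ii) Apply Theorem 3.2 to a fixed unsatisfiable formula. For every small $\eta$, this gives arbitrarily large instances of $\mathcal C$ with gap at least $S(I)-R(I)-\eta$. Thus $S(I)\le R(I)+\Gamma(\mathcal C)$, and Theorem 3.1 applies.

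(iii) Choose $I\in\mathcal C$ with $n\ge n_0(\varepsilon/4)$ and gap greater than $\Gamma(\mathcal C)-\varepsilon/4$. Theorem 3.1 gives $S(I)\ge\mathrm{OPT}(I)-\varepsilon/4$. For small $\eta$, the two cases of Theorem 3.2 are then separated by more than $\Gamma(\mathcal C)-\varepsilon$. ∎

Markov's inequality, applied to $f-\mathrm{OPT}\ge0$, shows that (iii) also excludes randomized algorithms with that expected error, unless NP $\subseteq$ BPP. Under this assumption, no penalty method, local search or stronger relaxation running in polynomial time improves the asymptotic worst-case error on a closed class.

## 4 Explicit Results

### 4.1 Fixed fees

Take one type with interval $[0,U]$ and fee $g(y)=c_0\,1_{\{y\ne0\}}$, where $c_0\ge0$ and $kU\ge n$. Let $n$ be a large even square. Let the scenarios be all vectors in $\{\pm\sigma/\sqrt n\}^n$ with sum zero, where $0<\sigma<B$.

The relaxation has the unique optimal mean $x=\mathbf e$, and $R=c_0/U$. A law with mean one that is nonzero with probability $z\ge1/U$ has least variance $1/z-1$. Hence

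$$S=\min_{1/U\le z\le k/n}\Big\{c_0z+\lambda_1\sigma^2(1/z-1)+\lambda_3c_\beta\sigma\sqrt{1/z-1}\Big\}.$$

On twins of this market, improving on $S$ by a constant is NP-hard, even when there is a riskless portfolio that pays the least possible fees.

### 4.2 Fixed proportional costs

We now return to $b=1$ and to the costs of [20]. The numbers of assets and scenarios are unrestricted, and there are no types.

Fix $\beta$, $\lambda$ with $\lambda_3>0$, and rationals $\delta,\sigma,\underline u>0$ and $\Lambda\ge1$. Consider instances of (P) such that:

- $g_i(y)$ is $\delta|y-\phi_i|$ plus a linear term;
- each nonzero $L_i$ or $U_i$ has absolute value at least $\underline u$;
- in each scenario, the centered losses $\xi_{ji}-\mathbb E\xi_{Ji}$ lie in an interval of length $2\sigma$;
- some feasible portfolio has $\|x\|_1\le\Lambda$.

Let $\mathrm{OPT}_\Lambda$ be the least value of such a portfolio, and put

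$$\Theta_k=\Lambda\Big(\frac{2\delta\,(\lambda_3c_\beta\sigma)^2}{k}\Big)^{1/3}.$$

**Theorem 4.1.** For these instances the following hold.

(i) A randomized algorithm with expected polynomial running time returns, for large $k$, a feasible $\hat x$ with $\|\hat x\|_1\le\Lambda$ and

$$\mathbb Ef(\hat x)\le\mathrm{OPT}_\Lambda+(1+o(1))\Theta_k.$$

The term $o(1)$ tends to zero as $k\to\infty$, uniformly in the instance.

(ii) For all $\varepsilon\in(0,1)$ and $k_0$, finding a feasible portfolio of value at most $\mathrm{OPT}_\Lambda+(1-\varepsilon)\Theta_k$ is NP-hard on instances with $k\ge k_0$.

*Proof.* Move the expected losses into the linear terms, so that the scenarios are centered. Put $c=\lambda_3c_\beta\sigma$. Direct minimization gives

$$\Theta_k=\min_{v>0}\Big\{c\sqrt v+\frac{8\delta\Lambda^3}{27kv}\Big\}.\tag{8}$$

The minimizer $v_k$ has order $k^{-2/3}$, and the second term equals $\Theta_k/3$ there. A rational approximation with relative error $o(1)$ suffices in the algorithm.

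*(i)* Solve (4) with the additional constraint $\|\mathbb EY\|_1\le\Lambda$. Its value is at most $\mathrm{OPT}_\Lambda$. Let $x_i$ and $z_i$ be the means and the probabilities of being nonzero in an optimal plan. By Jensen's inequality, we may take its $i$th law on $\{0,x_i/z_i\}$, and hold assets with $x_i=0$ at zero.

With $x_i$ fixed, the cost of this law is a constant minus

$$2\delta\min(|x_i|,z_i|\phi_i|)\,1_{\{x_i\phi_i>0\}}.$$

Raising $z_i$ therefore costs nothing, and multiplying it by $1-\kappa$ costs at most $2\delta\kappa|x_i|$.

Call $i$ *large* if $|x_i|/z_i>k^{-3/4}$, and let $w$ be the sum of $|x_i|$ over large $i$. Their probabilities $z_i$ sum to at most $\Lambda k^{3/4}$. Take a power of two $K$ of order $\log k$, and set

$$
\tau=\frac{v_k}{\max(w,\Lambda/2)},\qquad
\kappa=\frac{w/\tau+K}{k-\Lambda k^{3/4}},\qquad
z_i'=\begin{cases}\max\{z_i,\min(1,|x_i|/\tau)\},&i\text{ large},\\(1-\kappa)z_i,&\text{otherwise}.\end{cases}
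$$

Let $Y_i$ equal $x_i/z_i'$ with probability $z_i'$, and zero otherwise. Then $\kappa=O(k^{-1/3})$ and $\sum_iz_i'\le k-K$.

Large positions have not grown. The others are at most $2k^{-3/4}\le\min(\underline u,\tau)$ in absolute value when $k$ is large. So all bounds hold, every support has diameter at most $\tau$, and

$$\sum_i\operatorname{Var}Y_i\le w\tau+2\Lambda k^{-3/4}\le(1+o(1))v_k.$$

Since $w\max(w,\Lambda/2)(\Lambda-w)\le4\Lambda^3/27$, the cost has risen by at most

$$2\delta\kappa(\Lambda-w)\le(1+o(1))\frac{8\delta\Lambda^3}{27kv_k}.$$

Run Algorithm 1, preserving $\sum_i\mathbb EY_i$, $\sum_i\mathbb E|Y_i|$ and $\sum_i\mathbb P(Y_i\ne0)$. Return the final vector of means. It has at most $k$ nonzero entries and meets the other constraints. By convexity, its expected cost is at most $C(Y)$.

Because $\mathbf e^T\Delta=0$, we may subtract from each $\xi_j$ its midrange and apply Lemma 3.1 with the bound $\sigma$. By (1), the expected risk rises by at most

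$$(1+o(1))c\sqrt{v_k}+O\big(v_k+K^{1/4}v_k^{3/4}\big)=(1+o(1))c\sqrt{v_k}.$$

Now use (8).

*(ii)* Apply Lemma 3.2 with a small $\eta$, an integer $q\ge\eta^{-2}$, and a large $N_0$. Constants in $O(\cdot)$ below do not depend on $\eta$. Put

$$w_+=\frac{\Lambda+3}6,\qquad w_-=\frac{\Lambda-1}2,\qquad w=w_++w_-=\frac{2\Lambda}3,\qquad s_k=\frac{w^2}{v_k}.$$

Choose $k$ with $\eta N\le s_k\le2\eta N$. It has order $(\eta N)^{3/2}$.

The market has three groups:

- $N$ assets with bounds $[0,\underline u]$ and $\phi_i=0$, held in amounts $y^+$;
- $N$ assets with bounds $[-\underline u,0]$ and $\phi_i=0$, held in amounts $-y^-$;
- $k$ incumbents with bounds $[0,\underline u]$ and $\phi_i=\Lambda/(3k)$.

The linear term is $-\delta y$ for long assets and $\delta y$ for short assets. Read as expected returns, these terms agree with the sign rule of [20]. The total cost is

$$f_0+2\delta\sum_{i\text{ incumbent}}(\phi_i-x_i)^+,\qquad f_0=-\delta\Lambda/3.$$

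With independent copies $\chi^\pm$ and $u^\pm=y^\pm-w_\pm\mathbf e/N$, let the portfolio loss be

$$\frac\sigma{1+\eta}\big((\chi^+)^Tu^++(\chi^-)^Tu^-\big).$$

Its constant term is a common shift of all asset losses, since $\mathbf e^Tx=1$. The scenarios are centered and have range at most $2\sigma$.

Spread $w_\pm$ equally over $N/q$ assets in each of the first two groups, and spread $\Lambda/3$ equally over $k-2N/q$ incumbents. This portfolio is feasible for large $N_0$ and has $\|x\|_1=\Lambda$. If the formula is satisfiable, (c) lets us choose it with zero loss. As $N/q\le\eta s_k$, we then have

$$\mathrm{OPT}_\Lambda\le f_0+O(\eta)\Theta_k.$$

Suppose that the formula is unsatisfiable, and let $x$ be feasible with $f(x)\le f_0+\Theta_k$. Put $y=(y^+,y^-)$ and $s=\|y\|_0$. At least $s$ incumbents are absent, at an extra cost of $2\delta\Lambda s/(3k)$. Hence $s\le3s_k\le6\eta N$.

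By (2) and (b), $\|y\|_1=w+o(1)$. Thus $\|y\|\ge(w-o(1))/\sqrt s$, and

$$\|y-(u^+,u^-)\|\le w/\sqrt N=O(\sqrt\eta)\|y\|.$$

By (d), the CVaR of the loss is at least $\sigma\operatorname{CVaR}_\beta(\mathbf r^Ty)-O(\sqrt\eta)\|y\|$. By (2) and Khintchine's inequality, $\operatorname{CVaR}_\beta(\mathbf r^Ty)\ge\beta\|y\|/4$. So the CVaR of the loss is at least

$$(1-O(\sqrt\eta))\,\sigma\operatorname{CVaR}_\beta(\mathbf r^Ty).$$

In particular $\|y\|=O(\Theta_k)$, which forces $s\to\infty$ as $N_0\to\infty$.

The function $y\mapsto\operatorname{CVaR}_\beta(\mathbf r^Ty)$ is convex and permutation invariant. Equalizing the $s$ nonzero entries cannot increase it, so (3) bounds it below by $(1-o(1))c_\beta w/\sqrt s$. Therefore

$$f(x)-f_0\ge(1-O(\sqrt\eta)-o(1))\Big(\frac{cw}{\sqrt s}+\frac{2\delta\Lambda s}{3k}\Big)\ge(1-O(\sqrt\eta)-o(1))\Theta_k,$$

where the last step is (8) with $v=w^2/s$. For small $\eta$ and large $N_0$, the two cases are separated by more than $(1-\varepsilon)\Theta_k$. ∎

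## 5 Conclusion

On closed classes of large admissible markets, the gap of the convex relaxation is exactly the additive error that efficient algorithms must accept, unless NP $\subseteq$ BPP. One algorithm attains it for every cost schedule considered here, with the budget, position limits and cardinality bound met exactly. Under the assumptions of Section 4.2, a fixed proportional cost leads to the threshold $\Theta_k$.

These results are asymptotic and concern the worst case in each class. The enumeration in Algorithm 2 grows rapidly as $\varepsilon$ decreases, and we report no numerical experiments. It remains open to find the threshold when the average losses of the types, or the spectrum of the covariance matrix, are also prescribed.

## 6 Appendix

### 6.1 Proof of Lemma 2.1

Split the mass at each point off the grid between its two neighbors, preserving the mean. This adds at most $h^2/4$ to the variance, and no mass leaves zero. The cost is affine strictly between the neighbors, and its values at them are at most its one-sided limits. Hence the expected cost does not increase. ∎

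### 6.2 Proof of Lemma 2.2

First move each $\nu_a$ to the grid by Lemma 2.1. For a given type, let $z(y)$ equal $y/U^t$ for $y>0$, $y/L^t$ for $y<0$, and zero at zero. This is the least probability of being nonzero for a law with mean $y$, and it is attained on the grid. Thus

$$e_a:=\nu_a(\{y\ne0\})-z(\bar x_a)\ge0.$$

For $i\in a$, consider the following linear system in the grid probabilities of $Y_i$:

$$Y_i\text{ is a probability law},\qquad\mathbb EY_i=x_i,\qquad\mathbb P(Y_i\ne0)\le z(x_i)+e_a .$$

It is feasible, and $\nu_a$ violates it by $O(\theta)$ because $|x_i-\bar x_a|\le\theta$.

Hoffman's theorem [15] bounds the distance to a nonempty polyhedron by the violation times a constant that depends only on its coefficient matrix. So there is a solution within $O(\theta)$ of $\nu_a$, with a constant depending only on the grids. This gives the bounds on cost and variance.

Within a cell the $x_i$ are all nonnegative or all negative. Therefore $\sum_{i\in a}z(x_i)=|a|\,z(\bar x_a)$, and (5) implies $\sum_i\mathbb P(Y_i\ne0)\le k$. ∎

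### 6.3 Proof of Lemma 2.3

Let $\mathcal K$ index the nondegenerate laws, and let $k'$ be $k$ minus the number of nonzero point masses. The numbers $z_i=\mathbb P(Y_i\ne0)$ satisfy $\sum_{\mathcal K}z_i\le k'$. We must allocate the amount $T=\sum_{\mathcal K}\mathbb EY_i$.

If $T\ge0$, then $T\le\sum_{\mathcal K}z_iU_i$. This is at most the sum of the $\min(k',|\mathcal K|)$ largest $U_i$ in $\mathcal K$. Fill those positions until their sum is $T$, and set the others to zero. If $T<0$, use the lower bounds in the same way. ∎

### 6.4 Proof of Lemma 3.1

The moves are symmetric, preserve the statistics, and involve only existing support points. Each step removes a support point with probability at least $1/(2K)$. The number of steps is therefore dominated by a sum of polynomially many independent geometric variables of mean $2K$.

The step $\omega$ is a current probability times a rational of polynomial size that depends only on the input and the selected points. So the bit length of a common denominator grows by a polynomial amount per step. This proves the first assertions.

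*One step.* Condition on the past. We have $\operatorname{tr}P\ge K-d\ge K/2$, so some $P_{ll}\ge1/2$. Both $u$ and $-u$ are feasible moves, so $|u_i|\le\tau/2$. Consequently $\|u\|\le\omega\le\tau$. For any vector $y$,

$$\mathbb Eu_i^2=\frac{\omega^2P_{ii}}K,\qquad\mathbb E(y^Tu)^2=\frac{\omega^2y^TPy}K\le\omega^2\|y\|_\infty^2.\tag{9}$$

The variance of $Y_i$ changes by $c_iu_i-u_i^2$, where $c_i=a_i+b_i-2\mathbb EY_i$ satisfies $|c_i|\le2\tau$. The total variance thus falls by at least $\omega^2/2$ in expectation. Summing over all steps gives

$$\mathbb E\sum\omega^2\le2v.\tag{10}$$

*A weighted potential.* Fix $j$ and omit it from the notation. Put $w_i=\zeta_i^2+2d\sigma^2/K\le2\sigma^2$ and $\Phi=\sum_iw_i\operatorname{Var}Y_i$. Initially $\Phi=V$. Since $\sum_{\mathcal K}(1-P_{ii})\le d$,

$$\zeta^TP\zeta\le\sum_{\mathcal K}\zeta_i^2\le\sum_{\mathcal K}\zeta_i^2P_{ii}+d\sigma^2\le\sum_{\mathcal K}w_iP_{ii}.$$

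By (9), the conditional variance of $\zeta^Tu$ is at most the conditional expected decrease of $\Phi$.

Let $Q$ be the sum of these conditional variances over all steps. As $\Phi\ge0$, we obtain $Q\le V+M_1$, where $M_1$ is the sum of the centered increments of $\Phi$. By symmetry and (9), an increment has conditional second moment at most

$$16\sigma^4\tau^2\omega^2+4\sigma^4\omega^4\le20\sigma^4\tau^2\omega^2.$$

Hence $\mathbb EM_1^2\le40\sigma^4\tau^2v$ by (10). We also have

$$\mathbb E\,\zeta^T\Delta=0,\qquad\mathbb E(\zeta^T\Delta)^2=\mathbb EQ\le V.\tag{11}$$

*Comparison with a Gaussian.* We use a Skorokhod embedding. After choosing the column $P_l$, generate the sign of the move by running a Brownian motion $\mathsf B$ until it has moved by $a=\omega|\zeta^TP_l|$. If $a=0$, use an independent coin. The time taken has mean $a^2$ and second moment $5a^4/3$. For the total time $T$ we have $\zeta^T\Delta=\mathsf B_T$.

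The difference $M_2=T-Q$ is a sum of martingale differences. Since $a^2\le K\sigma^2\tau^2$, (9) and (10) give $\mathbb EM_2^2\le\frac{10}3K\sigma^4\tau^2v$. Therefore

$$\mathbb E(\mathsf B_T-\mathsf B_{T\wedge V})^2=\mathbb E(T-V)^+\le\mathbb E|M_1|+\mathbb E|M_2|\le9\sigma^2\tau\sqrt{Kv}.$$

Optional sampling gives $\mathbb E(y+\mathsf B_{T\wedge V})^+\le\mathbb E(y+\mathsf B_V)^+$ for every real $y$. Thus

$$\mathbb E(y+\zeta^T\Delta)^+\le\mathbb E(y+Z\sqrt V)^++3\sigma(K\tau^2v)^{1/4}.$$

Take $y=\ell_j-\gamma$, where $\gamma$ attains the CVaR of $\ell_J+Z\sqrt{V_J}$, and average over $j$. This bounds the expected CVaR. By (11), the expected mean is $\mathbb E\ell_J$, and the expected variance is at most $\operatorname{Var}\ell_J+\mathbb EV_J$. ∎

### 6.5 Proof of Lemma 3.2

We use two published results.

- **Label Cover** [2, 24]. For every $\delta_0>0$ there are an integer $A$ and a polynomial-time map from 3-CNF formulas to bipartite graphs with a map $\pi_e:[A]\to[A]$ on each edge $e=(v,w)$. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of $v$ to that of $w$. For a satisfiable formula, some labeling satisfies all edges. Otherwise no labeling satisfies more than a fraction $\delta_0$.
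- **Bounded independence** [12]. For every $\kappa>0$ there is an integer $d_0$ such that, for all $d_0$-wise independent uniform signs $\tilde{\mathbf r}$ and all $u$, the distribution functions of $\tilde{\mathbf r}^Tu$ and $\mathbf r^Tu$ differ by at most $\kappa^2$. Such signs can be drawn from an explicit list of polynomial size [1].

Put $\kappa=\eta/7$ and $\eta'=\eta/3$, and take $d_0\ge4$.

*Step 1: a subspace.* Choose $\delta_0$ and an integer $G$ with $q(\delta_0+1/G)\le\kappa^2$. Let $E$ be the edge set of the Label Cover instance, and let $H=E\times[G]\times[q]^A$.

Consider families of functions $\psi_{v,a}:[q]\to\mathbb R$ of mean zero, indexed by vertices and labels, such that

$$\psi_{w,a'}=\sum_{a:\,\pi_e(a)=a'}\psi_{v,a}\qquad\text{for every edge }e=(v,w)\text{ and label }a'.\tag{12}$$

Let $\mathcal V\subseteq\mathbb R^H$ consist of all functions

$$y(e,g,o)=c+\sum_{a\in[A]}\psi_{v(e,g),a}(o_a)$$

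obtained from such a family and a real $c$. Here $v(e,g)$ is the left end of $e$ if $g=1$, and the right end otherwise. The space $\mathcal V$ contains the constants. The orthogonal projector $\Pi$ onto $\mathcal V^\perp$ is computable in polynomial time and has entries in $[-1,1]$.

If a labeling $a(\cdot)$ satisfies every edge, partition $H$ according to the value of $o_{a(v(e,g))}$. The $q$ classes have equal size. The indicator of class $r$ belongs to $\mathcal V$: take $c=1/q$, take $\psi_{v,a(v)}=1_{\{r\}}-1/q$, and let the other functions vanish.

If the formula is unsatisfiable, we claim that, for the uniform measure on $H$,

$$y\in\mathcal V,\quad y\ge0\qquad\Longrightarrow\qquad\operatorname{sd}(y)\le\kappa\operatorname{mean}(y).\tag{13}$$

We may assume that the mean $c$ is one. Put $p_{v,a}=-\min\psi_{v,a}\ge0$. Evaluating $y$ where every summand is smallest gives $\sum_ap_{v,a}\le1$.

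The function $\psi_{v,a}+p_{v,a}$ is nonnegative and has mean $p_{v,a}$ on $q$ points. Its variance is therefore at most $qp_{v,a}^2$. So $y(e,g,\cdot)$ has mean one and variance at most $q\sum_ap_{v(e,g),a}^2$.

For an edge $e=(v,w)$, (12) gives $p_{w,a'}\le\sum_{\pi_e(a)=a'}p_{v,a}$. Hence

$$\sum_{a'}p_{w,a'}^2\le\sum_ap_{v,a}\,p_{w,\pi_e(a)}.$$

Label the vertices independently, giving $v$ the label $a$ with probability at least $p_{v,a}$. The right side is at most the probability that $e$ is satisfied, so its average over edges is at most $\delta_0$. The left ends occupy a fraction $1/G$ of $H$. Thus $\operatorname{Var}y\le q(\delta_0+1/G)$, proving (13).

*Step 2: the random vector.* Let $N=|H|T$, where $T$ is even and is a sufficiently large constant multiple of $|H|^3$. Divide the coordinates into groups of size $T$ indexed by $H$. We regard functions on $H$ as vectors that are constant on these groups.

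Take $d_0$-wise independent signs $\tilde{\mathbf r}\in\{\pm1\}^N$. If every group average is at most $\eta'$ in absolute value, subtract the group averages to obtain $\chi^0$. Otherwise let $\chi^0$ be a fixed sign vector with zero group sums. Multiply both $\tilde{\mathbf r}$ and $\chi^0$ by one further independent sign, so that their laws are symmetric. By the fourth moment, the exceptional case has probability at most $3|H|/(\eta'^4T^2)$.

With independent signs $r',r''$ and a uniformly random column $\Pi_{h^*}$ of $\Pi$, put

$$\chi=\chi^0+\eta'r'\,\Pi_{h^*}+\eta'r''\,\mathbf e.\tag{14}$$

The three terms are independent and symmetric. The first has zero group sums, and the second is orthogonal to $\mathcal V$. This gives (a). Jensen's inequality applied to the third term gives (b), and the partition in Step 1 gives (c).

*Step 3: proof of (d).* Both $\chi^Tu$ and $\mathbf r^Tu$ are symmetric, so it suffices to consider $\gamma\ge0$. We may also assume $M>0$.

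Suppose first that $\mathbb E|\chi^Tu|\ge4M/\eta$. The bound on the second moment is immediate. If $\gamma\ge M/\eta$, then $\mathbb E(\mathbf r^Tu-\gamma)^+\le\|u\|^2/(4\gamma)\le\eta M$. If $\gamma<M/\eta$, then

$$\mathbb E(\chi^Tu-\gamma)^+\ge2M/\eta-\gamma\ge M\ge\mathbb E(\mathbf r^Tu-\gamma)^+.$$

So (d) holds in this case.

Now suppose that $\mathbb E|\chi^Tu|<4M/\eta$. Let $\bar y\in\mathbb R^H_+$ be the group averages of $y$, and put $a_0=\|\Pi\bar y\|_\infty$. The last two terms of (14) give

$$\eta'Ta_0/|H|\le4M/\eta,\qquad\eta'|\mathbf e^Tu|\le4M/\eta.$$

By the choice of $T$, both $\sqrt N\,a_0$ and $|\mathbf e^Tu|/\sqrt N$ are at most $\kappa M/3$.

The vector $\bar y-\Pi\bar y+a_0\mathbf e$ is nonnegative and belongs to $\mathcal V$. By (13), $\operatorname{sd}(\bar y)\le\kappa\operatorname{mean}(y)+2a_0$. For $u^0=y-\bar y\in\mathbb R^N$, it follows that

$$\|u-u^0\|\le\sqrt N\operatorname{sd}(\bar y)+|\mathbf e^Tu|/\sqrt N\le2\kappa M.\tag{15}$$

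Dropping the last two terms of (14) cannot increase the expectation of a convex function of $\chi^Tu$. What remains is $(\chi^0)^Tu=(\chi^0)^Tu^0$. Outside the exceptional case this equals $\tilde{\mathbf r}^Tu^0$, and in that case it differs by at most $2\sqrt N M$. Therefore, again by the choice of $T$,

$$\mathbb E\big((\chi^0)^Tu-\tilde{\mathbf r}^Tu^0\big)^2\le\frac{12|H|^2}{\eta'^4T}M^2\le\kappa^2M^2.\tag{16}$$

Since $\mathbb E(\tilde{\mathbf r}^Tu^0)^2=\|u^0\|^2$, (15) and (16) give $\mathbb E(\chi^Tu)^2\ge\|u\|^2-6\kappa M^2$.

Finally, bounded independence and Chebyshev's inequality give

$$\mathcal W_1(\tilde{\mathbf r}^Tu^0,\mathbf r^Tu^0)\le\int_{\mathbb R}\min(\kappa^2,M^2/t^2)\,dt=4\kappa M.$$

Together with (15) and (16), this yields $\mathcal W_1((\chi^0)^Tu,\mathbf r^Tu)\le7\kappa M=\eta M$. The function $(\,\cdot-\gamma)^+$ is convex and $1$-Lipschitz, so (d) follows. ∎
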